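# The Price of Nesting in Item-Cluster Trees with Euclidean Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—Cluster-based bandit recommenders arrange their items in a tree whose layer $l$ consists of clusters of diameter at most $b^l$. Song, Tekin and van der Schaar bound the size of layer $l$ by $c_I(\frac{1+b}{1-b})^{d}b^{-ld}$, where $c_I$ and $d$ are the covering constant and covering dimension of the items. We determine how far the exponential factor can be reduced for worst-case finite item sets in a Euclidean ball of diameter one in $\mathbb R^d$, as $d\to\infty$. For every fixed $b$, the best factor that holds at all layers is $\exp((1+o(1))\ln^2 d/(8\ln(1/b)))$. When $\ln(1/b)\le d^{-1/3}$, which includes the base prescribed by their regret analysis, the logarithm of the best factor is $\Omega(d^{1/3})$ and $O((d\ln d)^{1/3})$. Nested clusters therefore cost far less than an exponential factor, but more than the polynomial factor that suffices for separate clusterings. The lower bounds hold for clusters of any shape. The upper bounds are existence results, with no claim about running time. For general metrics, we show that an exponential factor is unavoidable when $b\in(1/2,1)$.

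**Index Terms**—Recommender systems, hierarchical clustering, covering dimension, successive refinement, lower bounds.

## 1 Introduction

A recommender with many items cannot learn the payoff of each item separately. The adaptive clustering recommendation (ACR) algorithm of Song, Tekin and van der Schaar [1] treats clusters of similar items as the arms of a bandit problem. The clusters form a tree that is built offline, and the algorithm moves down one layer in each epoch. Because the layers are nested, observations made at one layer can be reused at the next.

The clusters at layer $l$ have diameter at most $b^l$. Their number $K_l$ is the number of arms, and it multiplies the exploration terms of the regret bound. Theorem 1 of [1] states that

$$K_l\le c_I\Big(\frac{1+b}{1-b}\Big)^{d}\,b^{-ld}. \tag{1}$$

A single layer built on its own needs at most $c_Ib^{-ld}$ clusters, so the middle factor is what the bound pays for the tree. This factor is $7^d$ for the base $b=0.75$ used in the experiments of [1]. It exceeds $(2.8d)^d$ for the base $b=2^{-1/(d+d_C+2)}$ used in the analysis, where $d_C$ is the context dimension.

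We ask how much of this factor is necessary. Our main results concern worst-case finite sets of feature vectors in a Euclidean ball of diameter one in $\mathbb R^d$, with $d$ large. For such sets $c_I$ is polynomial in $d$. There are three findings.

(a) *A fixed base has a quasi-polynomial price.* The logarithm of the optimal factor is $\ln^2d/(8\ln(1/b))$, up to an error $O_b(\ln d\,\ln\ln d)$. The upper bound is uniform in the depth of the tree.

(b) *A base close to one has a stretched-exponential price.* If $\ln(1/b)\le d^{-1/3}$, the optimal factor is $\exp(d^{1/3+o(1)})$. Here our two bounds on its logarithm differ by a factor of order $(\ln d)^{1/3}$.

(c) *Covering dimension alone gives no such saving.* For every $b\in(1/2,1)$, some non-Euclidean item sets force a factor of order $(5/4)^d$.

Section 2 reviews earlier work. Section 3 defines the model. Section 4 states the results and compares them with known bounds. Section 5 concludes. The proofs are in the appendices.

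## 2 Related Works

Three lines of work bear on the size of a cluster tree: bandits with similarity information, hierarchical clustering, and source coding. Table 1 summarizes the comparison.

TABLE 1: Comparison with Existing Results

| | Space | Layers | All points covered | Cost of nesting | Lower bound on this cost |
|---|---|---|---|---|---|
| [1] | Metric | All | Yes | Exponential in $d$ | No |
| [5] [6] | Metric | All | Yes | Factor 8 in diameter | No matching bound |
| [7] | Metric | All | Yes | Factor $3+2\sqrt2$ in diameter | Matching, for general metrics |
| [8], iterated | Euclidean ball | All | Yes | $d^{O(l)}$ at layer $l$ | No |
| [9] | Gaussian source | Fixed number | No | $e^{o(d)}$ | No |
| This work | Euclidean ball | All | Yes | $e^{o(d)}$, uniformly in $l$ | Matching leading term for fixed $b$ |

Hierarchical partitions are a standard tool for bandits with many arms [2], while contextual zooming [3] builds its covers online. Eldowa et al. [4] recently built trees from covers at geometric scales and showed that they optimize their complexity measure up to constants. These works do not determine how the cost of nesting depends on the dimension.

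In hierarchical clustering, Dasgupta and Long [5] and Charikar et al. [6] lose a factor 8 in diameter at every level. Arutyunova and Röglin [7] proved that the best factor for general metrics is $3+2\sqrt2$. This replaces the middle factor of (1) by $(3+2\sqrt2)^d$ for every $b$.¹ Any fixed loss in diameter is an exponential loss in the number of clusters, so these methods cannot reach the bounds proved here.

For the Euclidean ball, Rogers [8] gave single-scale covers with polynomial overhead. Applying his theorem inside each cluster pays this overhead again at every layer. Equitz and Cover [9] showed that Gaussian sources are successively refinable, and No, Ingber and Weissman [10] proved a second-order version. These coding theorems control the distortion on average or with high probability. To our knowledge, neither a subexponential bound covering all points at all depths nor a superpolynomial lower bound was known for the ball.

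Our proofs use several known ideas. The Gaussian chain in the construction is that of [9]. Its rounding follows the tree rounding of Garg, Konjevod and Ravi [11], analyzed by the second-moment method of Lyons [12]. The exponent $1/3$ is familiar from random walks confined to a tube, as in [13]. Our stability estimate for the isodiametric inequality uses the transport method of Cordero-Erausquin [14]. Stability for sets of nearly maximal volume was proved in [15]; we need an estimate for sets that hold only a tiny fraction of the maximal volume.

¹ The diameter estimate in [1] treats two sibling representatives as lying within the merge threshold of each other, whereas the greedy rule only gives twice that threshold. Bound (1) is recovered by using an optimal cover in the merge step, as in [7]. Nothing below depends on this point.

## 3 Item-Cluster Tree Model

**Items:** The item set $\mathcal I$ is a finite metric space of diameter at most one. Its covering number $N(\rho)$ is the least number of sets of diameter at most $\rho$ that cover it. Except in Section 4.3, $\mathcal I$ is a subset of the Euclidean ball $\mathbb B\subset\mathbb R^d$ of diameter one. Rogers' theorem then gives $N(\rho)\le c_I\rho^{-d}$ for $0<\rho\le1$, with $c_I=O(d^{5/2})$.

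**Trees:** Let $b\in(0,1)$ and $\beta=\ln(1/b)$. A *$b$-tree* is a sequence of partitions $\mathcal K_0=\{\mathcal I\},\mathcal K_1,\dots$ such that $\mathcal K_{l+1}$ refines $\mathcal K_l$ and every cluster of $\mathcal K_l$ has diameter at most $b^l$. This is the exponential tree metric of [1]. We write $K_l=|\mathcal K_l|$.

**Price of nesting:** The quantity we study is

$$\Gamma(d,b)=\sup_{\mathcal I\subset\mathbb B\text{ finite}}\ \min_{b\text{-trees of }\mathcal I}\ \max_{l\ge0}\ K_l\,b^{ld}.$$

It is the smallest number that can replace $c_I(\frac{1+b}{1-b})^d$ in (1) for all such item sets. Without the requirement that the layers be nested, it would be $O(d^{5/2})$.

Throughout, $A$ denotes an absolute constant and $A_b$ a constant that depends only on $b$. Their values may change from line to line.

## 4 Size of Item-Cluster Trees

We first construct small trees, and then show that they cannot be made much smaller.

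### 4.1 Construction of the Tree

Every node carries a center in $\mathbb R^d$, and the center of a child is a Gaussian step away from that of its parent. A path is *admissible* for a point if, roughly, the point stays close to the boundary of the ball around each center on the path.

Algorithm 1 handles the layers in blocks. Within a block, all points of a very small cube follow the same path. Consequently, the size of a layer is affected only by the waste in the last two blocks, and the overhead does not grow with depth.

**Algorithm 1** Gaussian Construction of the Item-Cluster Tree

```
Input: dimension d, base b, tolerance w, block length W.
Cover the ball by thin spherical shells; treat each shell separately.
for t = 0, 1, 2, ... do
  Split the region into the cubes of grid G_t.
  Let each cube inherit the node of its parent cube.
  for each node in use at layer tW do
    Draw a Poisson tree of depth W with Gaussian steps below the node.
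    Redraw until every cube of the node has an admissible leaf.
    Give each cube its first admissible leaf; delete unused nodes.
  end for
  Redraw the block unless it passes the two size tests of Appendix B.
end for
```

**Theorem 1:** The following bounds hold.

(1) For every fixed $b\in(0,1)$, as $d\to\infty$,
$$\ln\Gamma(d,b)\le\frac{\ln^2d}{8\beta}+O_b(\ln d\,\ln\ln d).$$

(2) For all $b\in(0,1)$ and all $d$ above an absolute constant, $\ln\Gamma(d,b)\le A(d\ln d)^{1/3}$.

*Proof:* See Appendix B.

The trees in Theorem 1 partition the whole ball. They do not depend on the items, so a new item can be inserted without moving any other.

### 4.2 Lower Bounds

**Theorem 2:** The following bounds hold.

(1) For every fixed $b\in(0,1)$, as $d\to\infty$,
$$\ln\Gamma(d,b)\ge\frac{\ln^2d}{8\beta}-O_b(\ln d\,\ln\ln d).$$

(2) If $d$ is above an absolute constant and $\beta\le d^{-1/3}$, then $\ln\Gamma(d,b)\ge d^{1/3}/A$.

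*Proof:* See Appendix C.

The following informal picture explains the two rates. If the overhead is $e^\Lambda$, a typical cluster has at least a fraction of about $e^{-\Lambda}$ of the volume of a ball with the allowed diameter. Most of it then lies in a boundary shell of relative width about $\Lambda/d$. Seen from a descendant $i$ layers below, this shell is a slab. For fixed $b$, the slab holds a fraction of about $\Lambda b^{-i}/\sqrt d$ of the volume available to the descendant.

Different ancestors give nearly orthogonal slabs, so these fractions multiply. Hence

$$\Lambda\approx\sum_{i:\ b^i\sqrt d>1}\ln(b^i\sqrt d)\approx\frac{\ln^2d}{8\beta}.$$

When the layers are very close together, about $d/\Lambda^2$ slabs each cost a constant factor, which gives $\Lambda\approx d^{1/3}$. The main difficulty in the proof is that a cluster of small diameter need not lie in a ball of that diameter.

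### 4.3 General Item Metrics

**Theorem 3:** For every $b\in(1/2,1)$ and $d\ge1$, there are a finite metric space of diameter at most one and a constant $c_I$ such that $N(\rho)\le c_I\rho^{-d}$ for all $\rho\in(0,1]$, and every $b$-tree has a layer with $K_l\ge\frac14c_I(5/4)^db^{-ld}$.

*Proof:* See Appendix D.

Thus a subexponential factor cannot be derived from the covering assumption of [1] alone. We have not optimized the base $5/4$.

### 4.4 Theoretical Comparison

Table 2 compares the bounds for the two bases used in [1], with $d_C$ fixed and $d\to\infty$. In both cases, some Euclidean item set forces every tree to have a layer where $K_l/N(b^l)$ is superpolynomial in $d$.

TABLE 2: Bounds on $\ln\Gamma(d,b)$

| | $b=0.75$ | $b=2^{-1/(d+d_C+2)}$ |
|---|---|---|
| Upper bound (1) | $(1.94\ldots+o(1))\,d$ | $(1+o(1))\,d\ln d$ |
| Upper bound from [7] | $(1.76\ldots+o(1))\,d$ | $(1.76\ldots+o(1))\,d$ |
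| Theorem 1 (upper) | $(0.434\ldots+o(1))\ln^2d$ | $O((d\ln d)^{1/3})$ |
| Theorem 2 (lower) | $(0.434\ldots-o(1))\ln^2d$ | $\Omega(d^{1/3})$ |

## 5 Conclusions and Future Works

We have found the leading term of the logarithm of the price of nesting for items in a Euclidean ball, for every fixed base. For bases close to one, we have found its polynomial order.

The results have limitations. They concern the number of arms that a tree presents, and they are not regret lower bounds for recommenders that avoid trees. They are asymptotic, and the hard item sets are very large. Theorem 1 uses the ambient dimension rather than the intrinsic dimension of a given item set.

We have not closed the factor $(\ln d)^{1/3}$ between the two bounds for bases close to one. It also remains open whether comparable trees can be searched in time polynomial in $d$ and the depth.

## Appendix A: Known Facts

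Let $g$ be a standard Gaussian vector in $\mathbb R^d$.

**(F1)** [8] For $d\ge9$ and $R\ge1$, a ball of radius $R$ in $\mathbb R^d$ can be covered by at most $Ad^{5/2}R^d$ unit balls.

**(F2)** By the isodiametric inequality, a set of diameter at most $2r$ in $\mathbb R^k$ has volume at most that of a ball of radius $r$. Integrating a Gaussian density over this ball bounds the volume by $(2\pi\sigma^2)^{k/2}e^{r^2/(2\sigma^2)}$, for every $\sigma>0$. By Stirling's formula, the ball of radius $\sigma\sqrt d$ in $\mathbb R^d$ has volume at least $(2\pi e\sigma^2)^{d/2}/d$ when $d\ge4$.

**(F3)** [16] [17] If $C$ is a bounded Borel set of positive volume, there is a convex function $\varphi$ such that $\nabla\varphi(g)$ is uniform on $C$. The absolutely continuous part $H$ of its Hessian satisfies, almost everywhere,
$$\det H(x)=\mathrm{vol}(C)(2\pi)^{-d/2}e^{-|x|^2/2}.$$

**(F4)** [18] Let $F,T:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $EF(g)=0$. Let $M_F=\int_0^\infty e^{-t}P_t\nabla F\,dt$, where $P_t$ is the Ornstein–Uhlenbeck semigroup. Then
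$$E\langle F,T\rangle=E\,\mathrm{tr}(M_F^{\top}\nabla T).$$
The operator norm of $M_F$ is at most the Lipschitz constant of $F$. Moreover, $E\,\mathrm{tr}M_F=E\langle F,g\rangle$ and $E\|M_F\|_{HS}^2\le E|F|^2$. The last bound holds because $M_F=\sum_{k\ge1}\nabla F_k/k$, where $F_k$ is the Hermite component of degree $k$.

## Appendix B: Proof of Theorem 1

We take $d$ large and treat two settings together.

- **Setting I:** $b$ is fixed, $w=1$, and $W=\lceil3\ln d/\beta\rceil$.
- **Setting II:** $b=e^{-1/d}$, $w=\lceil(d\ln d)^{1/3}\rceil$, and $W=w^2\lceil3d\ln d/w^2\rceil$.

In both settings $b^W\le d^{-3}$ and $\beta W=O(\ln d)$.

Setting II suffices for part (2). For an arbitrary base $e^{-\beta}$, use layer $\lceil d\beta l\rceil$ of the $e^{-1/d}$-tree as layer $l$. This costs at most a factor $e$.

### B.1 Paths, shells and cubes

Put $s=\sqrt{1-b^2}$ and $\sigma_l=b^l/(2\sqrt{d+w+1})$. For a path of centers $z_0,z_1,\dots$ and a point $x$, define

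$$v_l(x)=\frac{x-z_l}{\sigma_l},\qquad q_l(x)=|v_l(x)|^2-d.$$

If $q_l(x)\le w+1$, then $|x-z_l|\le b^l/2$.

Let $\nu$ be the law of the path with independent steps $z_{l+1}-z_l\sim\mathcal N(0,s^2\sigma_l^2I)$. A step *aimed at* $x$ is instead defined by

$$v_{l+1}(x)=b\,v_l(x)+s\,g_l,$$

where the $g_l$ are independent standard Gaussian vectors. Let $\phi_l$ be the density of $\mathcal N(0,\sigma_l^2I)$. By Gaussian conditioning, an aimed step has density $\phi_{l+1}(x-z_{l+1})/\phi_l(x-z_l)$ with respect to $\nu$. So $i$ aimed steps from layer $k$ have density

$$b^{-id}\exp\big((q_k(x)-q_{k+i}(x))/2\big). \tag{2}$$

By (F1), at most $Ad^{5/2}e^{w/2}$ balls of radius $\sigma_0\sqrt d$ cover $\mathbb B$. Each is covered by $6d+1$ translates of the shell $\{x:|q_0(x)|\le1\}$. To see this, move $z_0$ from the center of the ball along a segment of length $2\sigma_0\sqrt d$, in steps of $\sigma_0/(3\sqrt d)$.

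It is therefore enough to build a tree for one shell. We then assign each point of $\mathbb B$ to the first shell containing it and join the roots, at the cost of a factor $Ad^{7/2}e^{w/2}$.

Block $t\ge0$ consists of the layers $tW<l\le(t+1)W$. Let $\mathcal G_t$ be the dyadic grid of half-open cubes whose side $a_t$ satisfies

$$\frac{\sigma_{(t+1)W}}{8d}<a_t\le\frac{\sigma_{(t+1)W}}{4d}.$$

Let $U$ be the union of the cubes of $\mathcal G_0$ that meet the shell. We consider only cubes contained in $U$.

Moving $x$ within a cube of $\mathcal G_t$ changes $v_j(x)$ by at most $1/(4\sqrt d)$ for $j\le(t+1)W$. This gives the following property.

**(P)** Such a move changes each inner product $\langle v_i(x),v_j(x)\rangle$, with $i,j\le(t+1)W$, by less than one, provided that the two vectors have norm at most $\sqrt{2d}$.

In particular, $|q_0|\le2$ on $U$, and (F2) gives $\mathrm{vol}(U)\le e(2\pi e\sigma_0^2)^{d/2}$.

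Consider a cube of $\mathcal G_t$ with center $x$. It inherits a path $z_0,\dots,z_k$ from its parent cube, where $k=tW$. A continuation through block $t$ is *admissible* if the following holds.

- **Setting I:** For $k\le l<k+W$ we have $|q_{l+1}(x)|\le1$, and
$$|\langle v_j(x),v_{l+1}(x)-bv_l(x)\rangle|\le\sqrt d\,\ln d\qquad\text{for }\max\{0,l-2W\}\le j\le l. \tag{3}$$
- **Setting II:** We have $|q_l(x)|\le w$ throughout the block, and $|q_{k+W}(x)|\le w/2$.

If every cube receives an admissible continuation, (P) gives $|q_l(x)|\le w+1$ for all $x\in U$ and all $l$. The sets of points that share a node then form nested partitions of $U$ with diameters at most $b^l$.

### B.2 Admissible continuations

**Lemma 1:** Suppose that the earlier blocks are admissible. For each cube there is a probability law on its admissible continuations whose first $i$ steps have $\nu$-density $f_i\le h_0h^ib^{-id}$, for $1\le i\le W$. We may take $(h_0,h)=(e^2,A_b\sqrt d)$ in Setting I and $(h_0,h)=(e^{Aw},1)$ in Setting II.

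*Proof:* *Setting I.* Condition each aimed step on the requirements for that step. By (P), $|q_j(x)|\le2$ for all $j\le l$. We can write

$$|v_{l+1}|^2=(b|v_l|+s\gamma)^2+s^2\chi,$$

where $\gamma$ is standard normal and $\chi$ is an independent chi-squared variable with $d-1$ degrees of freedom.

With probability at least $1/2$, we have $|\chi-(d-1)|\le2\sqrt d$. Given such a value, $|q_{l+1}|\le1$ holds for an interval of $\gamma$ that lies in $[-A_b,A_b]$ and has length at least $1/(A_b\sqrt d)$. Meanwhile, (3) fails with probability at most $2(2W+1)e^{-\ln^2d/4}=o(d^{-1/2})$. So the conditioning event has probability at least $1/(A_b\sqrt d)$, and (2) gives the claim.

*Setting II.* Condition the whole aimed path on being admissible. It satisfies

$$q_{l+1}-q_l=-s^2q_l+2bs|v_l|\gamma_l+s^2(|g_l|^2-d),$$

where the $\gamma_l=\langle v_l,g_l\rangle/|v_l|$ are independent standard normal variables.

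Consider $w^2$ steps that start from $|q|\le w/2+1$, stopped when $|q|$ first exceeds $w$. Before stopping, $s^2\le2/d$ and $2bs|v_l|=\sqrt8+O(w/d)$. The total change in $q$ therefore differs from $\sqrt8\sum\gamma_l$ by a drift of size $O(w^3/d)=o(w)$ and by martingales of variance $O(w^4/d^2+w^2/d)=o(1)$. By Doob's inequality, the difference stays below $w/8$ with probability $1-o(1)$.

By Donsker's theorem, the walk with increments $\sqrt8\gamma_l$ stays within $w/8$ of the straight line from its starting value to zero with probability bounded below, uniformly in that starting value. Hence, with probability at least an absolute constant $p>0$, the process $q$ stays in $[-w,w]$ and ends in $[-w/2,w/2]$.

Iterating shows that the block is admissible with probability at least $p^{W/w^2}\ge e^{-Aw}$. The claim again follows from (2). ∎

### B.3 Sharing continuations among cubes

Below a node at layer $k=tW$, grow a random tree of depth $W$. The numbers of children are independent Poisson variables, with mean $h_0hb^{-d}$ at the root and $hb^{-d}$ elsewhere. Their centers are independent $\nu$-steps. Paths of length $i$ then have intensity $c_i\nu$, where $c_i=h_0h^ib^{-id}$.

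Fix a cube assigned to the node, and let $Z$ be the sum of $f_W/c_W$ over the nodes at depth $W$. Then $EZ=1$. Group ordered pairs of these nodes by the depth of their last common ancestor. The second factorial moment of a Poisson variable is its squared mean, so

$$EZ^2=1+\sum_{i=1}^W\int\frac{f_i^2}{c_i}\,d\nu\le W+1.$$

Thus the tree contains an admissible continuation with probability at least $1/(W+1)$.

The node has at most $(1+b^k/a_t)^d=e^{O(d\ln d)}$ cubes assigned to it. If we join $d^4$ independent trees at the node, a union bound shows that all these cubes are served with probability at least $1/2$. Condition on this event, give each cube its first admissible continuation, and delete unused nodes.

For any set $\mathcal A$ of paths of length $i$, the expected number of retained paths in $\mathcal A$ is at most $2d^4c_i\nu(\mathcal A)$. We apply this in one or two successive blocks. Given the tree up to layer $k$, a node at layer $k$ has in expectation at most

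$$(2d^4h_0)^2\,h^{l-k}\,b^{-(l-k)d}\,\nu(\mathcal A) \tag{4}$$

descendants at layer $l\le k+2W$ whose path lies in $\mathcal A$.

### B.4 Counting the used nodes

**Lemma 2:** Fix $z_k$, and let $k<l\le k+2W$. There is a set $\mathcal A_0$ that contains every path $(z_{k+1},\dots,z_l)$ that can be used and satisfies

$$h^{l-k}\sup_y\nu(\mathcal A_0\mid z_l=y)\le\alpha.$$

Here $\alpha=1$ in Setting II, and $\ln\alpha=\ln^2d/(8\beta)+O_b(\ln d\ln\ln d)$ in Setting I.

*Proof:* In Setting II, take all paths. In Setting I, suppose that $x\in U$ uses the path. By (3) and (P), for $k\le j\le i<l$,

$$|\langle v_j,v_{i+1}\rangle-b\langle v_j,v_i\rangle|\le\sqrt d\ln d+2.$$

Summing a geometric series gives $|\langle v_j,v_l\rangle-b^{l-j}d|\le A_b\sqrt d\ln d$. Since $z_l-z_j=\sigma_j(v_j-b^{l-j}v_l)$, we obtain

$$\left|\frac{|z_l-z_j|^2}{\sigma_j^2}-d\,(1-b^{2(l-j)})\right|\le A_b\big(1+b^{l-j}\sqrt d\ln d\big). \tag{5}$$

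This condition involves only the centers. Let $\mathcal A_0$ be the set of paths that satisfy it for all $k<j<l$.

Under $\nu$, given $z_l=y$ and $z_k,\dots,z_{j-1}$, the vector $y-z_j$ is Gaussian with covariance $\tau_j^2I$, where

$$\tau_j^2=\frac{(\sigma_{j-1}^2-\sigma_j^2)(\sigma_j^2-\sigma_l^2)}{\sigma_{j-1}^2-\sigma_l^2}\ge s^4\sigma_j^2.$$

Its squared norm is $\tau_j^2$ times a chi-squared variable with $d-1$ degrees of freedom, plus an independent variable. Its density is therefore at most $A/(\tau_j^2\sqrt d)$. So (5) has conditional probability at most $A_b(1+b^{l-j}\sqrt d\ln d)/\sqrt d$.

Multiplying over $j$, we may take

$$\alpha=h\prod_{i=1}^{2W}A_b\big(1+b^i\sqrt d\ln d\big).$$

Since $W=O_b(\ln d)$,

$$\ln\alpha=\sum_{i\ge1}\big(\ln(\sqrt d\ln d)-i\beta\big)_++O_b(\ln d)=\frac{\ln^2d}{8\beta}+O_b(\ln d\ln\ln d).\qquad∎$$

Let $n_l$ be the number of used nodes at layer $l$, and put $B=(2d^4h_0)^2\alpha e^{w+5}$. For $l\le2W$, (4) and Lemma 2 give $En_l\le Bb^{-ld}$.

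Now let $k=tW$ with $t\ge1$, and let $k+W<l\le k+2W$. Condition on the tree up to layer $k$. All points of a cube $Q\in\mathcal G_{t-1}$ share one center $z_k$. If a node at layer $l$ is used by a point of $Q$, its center lies in the $b^l/2$-neighborhood $Q^+$ of $Q$.

Since $b^W\le d^{-3}$, we have $b^l/2\le a_{t-1}/d$, and hence $\mathrm{vol}(Q^+)\le e^2\mathrm{vol}(Q)$. Every $y\in Q^+$ satisfies $|y-z_k|^2/\sigma_k^2\ge d-w-2$. Under $\nu$, the law of $z_l$ is $\mathcal N(z_k,(\sigma_k^2-\sigma_l^2)I)$. Its density on $Q^+$ is therefore at most $e^{w+2}(2\pi e\sigma_k^2)^{-d/2}$.

Apply (4) to $\mathcal A_0\cap\{z_l\in Q^+\}$ and sum over $Q$. This gives

$$E[n_l\mid\text{layers up to }k]\le(2d^4h_0)^2\alpha\,b^{-(l-k)d}\,\frac{e^{w+4}\,\mathrm{vol}(U)}{(2\pi e\sigma_k^2)^{d/2}}\le Bb^{-ld}.$$

Finally, let $Y_t$ be the sum of $n_lb^{ld}$ over block $t$. We have shown that $EY_0\le WB$, and that $E[Y_{t+1}\mid\text{blocks before }t]\le WB$ for every admissible history. By Markov's inequality, with positive probability block $t$ passes both of the tests

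$$Y_t\le3E[Y_t\mid\text{blocks before }t],\qquad E[Y_{t+1}\mid\text{blocks up to }t]\le3WB.$$

Choose such an outcome for each block in turn. Then $Y_t\le9WB$ for every $t$. Including all the shells gives

$$\ln\Gamma(d,b)\le\ln\alpha+2\ln h_0+O(w+\ln d).$$

Settings I and II now yield parts (1) and (2). ∎

## Appendix C: Proof of Theorem 2

### C.1 A large cluster is close to a Gaussian

**Lemma 3:** Let $C\subset\mathbb R^d$ be a Borel set of positive volume, with centroid $0$ and diameter at most $2\sqrt d$. Put $\delta=\frac d2\ln(2\pi e)-\ln\mathrm{vol}(C)$, which is nonnegative by (F2). Then the map $T=\nabla\varphi$ of (F3) satisfies

$$E\big[4d-|T(g)-T(-g)|^2\big]\le8\delta,\qquad E|T(g)-g|^2\le500\,\delta.$$

*Proof:* Write $\xi=T(g)-g$ and $S=(T(g)-T(-g))/2$. Then $E\xi=0$ and $|S|^2\le d$. Let $\|\cdot\|$ denote the $L^2$ norm.

(a) Let $F$ be $\frac12$-Lipschitz with mean zero, and let $M$ be the symmetric part of $M_F$. Apply (F4) to $g-F(g)$ and to the gradients of mollifications of $\varphi$. These gradients are uniformly bounded and converge to $T$ almost everywhere. Their Jacobians are positive semidefinite and converge to $H$ almost everywhere.

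Since $I-M$ is positive definite, Fatou's lemma and the inequality $u\ge1+\ln u$ give

$$E\langle g-F,T\rangle\ge E\,\mathrm{tr}((I-M)H)\ge d+E\ln\det(I-M)+E\ln\det H.$$

By (F3), $E\ln\det H=-\delta$. Also $\ln(1-u)\ge-u-u^2$ for $|u|\le1/2$, so (F4) gives $E\ln\det(I-M)\ge-E\langle F,g\rangle-\|F\|^2$. Consequently,

$$\big(d-E\langle g,T\rangle\big)+E\langle F,\xi\rangle\le\delta+\|F\|^2. \tag{6}$$

By symmetry, $E\langle g,T\rangle=E\langle g,S\rangle\le d$, so the first term in (6) is nonnegative. Taking $F=0$ gives

$$\|S-g\|^2+E(d-|S|^2)=2\big(d-E\langle g,S\rangle\big)\le2\delta. \tag{7}$$

This proves the first assertion.

(b) We next approximate $\xi$ by a Lipschitz map. Let $p(g)$ be the projection of $5g$ onto the closed convex hull of $C$, and put $\eta=p(g)-T(g)$. The projection property gives $\langle5g-p,\eta\rangle\ge0$, that is,

$$4\langle g,\eta\rangle\ge|\eta|^2+\langle\xi,\eta\rangle.$$

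The hull has diameter at most $2\sqrt d$, so $|p(g)-T(-g)|^2\le4d$, that is,

$$|\eta|^2+4\langle S,\eta\rangle\le4(d-|S|^2).$$

Combining these two inequalities and using (7),

$$2\|\eta\|^2\le8\delta+\big(\|\xi\|+4\sqrt{2\delta}\big)\|\eta\|.$$

Hence $\|\eta\|\le\|\xi\|/2+5\sqrt\delta$.

(c) The map $f=p(g)-g=\xi+\eta$ is $6$-Lipschitz. Using $F=(f-Ef)/12$ in (6), we get

$$\frac1{12}\Big(\frac12\|\xi\|^2-5\sqrt\delta\,\|\xi\|\Big)\le\delta+\frac1{144}\Big(\frac32\|\xi\|+5\sqrt\delta\Big)^2.$$

This is the inequality $\frac{15}4\|\xi\|^2\le75\sqrt\delta\,\|\xi\|+169\delta$, which implies $\|\xi\|^2\le500\delta$. ∎

### C.2 The volume lost to ancestors

**Lemma 4:** There is an absolute constant $A_0$ with the following property. Let $d\ge4$, $1\le n<d$ and $\Lambda\ge0$. Suppose that $\mathbb B$ has nested Borel partitions, indexed by $0\le j\le n$, with at most $e^\Lambda b^{-jd}$ clusters of diameter at most $b^j$. Put

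$$\Delta=\Lambda+\ln d,\qquad\bar\Delta=\Delta+n,\qquad s=\sqrt{1-b^2},\qquad\theta=\frac{s\sqrt d}{A_0\bar\Delta}.$$

If $\theta b^n\ge1$, then

$$\Delta+A_0n+\frac n2\ln\frac{\bar\Delta}{n}\ \ge\ \Big(1-\frac{A_0\bar\Delta}{s^4d}\Big)\sum_{i=1}^n\ln(\theta b^i). \tag{8}$$

*Proof:* Let $X$ be uniform on $\mathbb B$. Let $C_j$ be its cluster at layer $j$, and let $m_j$ be the centroid of $C_j$. In this proof, $\sigma_j=b^j/(2\sqrt d)$.

The entropy of $C_j$ is at most the logarithm of the number of clusters. With (F2), this gives

$$E\ln\mathrm{vol}(C_j)\ge\ln\mathrm{vol}(\mathbb B)-\ln(e^\Lambda b^{-jd})\ge\frac d2\ln(2\pi e\sigma_j^2)-\Delta. \tag{9}$$

Apply Lemma 3 to each set $(C_j-m_j)/\sigma_j$ and average. On an extended probability space we obtain a standard Gaussian vector $g_j$ independent of $C_j$, and a point $Y_j\in C_j$ corresponding to $T(-g_j)$, such that

$$E|X-m_j-\sigma_jg_j|^2+E|X+Y_j-2m_j|^2+E\big[b^{2j}-|X-Y_j|^2\big]\le A\sigma_j^2\Delta. \tag{10}$$

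All three terms are nonnegative. If $V$ is a subspace of dimension at most $n$ determined by $C_j$, and $P_V$ is its orthogonal projection, it follows that

$$E|P_V(X-m_j)|^2\le A\sigma_j^2\bar\Delta. \tag{11}$$

(a) *Each ancestor supplies a new direction.* Put $D_j=m_{j+1}-m_j$ for $0\le j<n$. Apply Gram–Schmidt to obtain orthonormal vectors $e_0,\dots,e_{n-1}$. If $D_j$ lies in the span of the earlier vectors, choose $e_j$ by any fixed rule. Then $e_j$ is determined by $C_{j+1}$. Write $V_j=\mathrm{span}(e_0,\dots,e_{j-1})$ and $\rho_j=\langle D_j,e_j\rangle\ge0$.

The vectors $X-m_j$ and $X-m_{j+1}$ have the same projection on $V_{j+1}^\perp$. Therefore

$$|X-m_j|^2-|X-m_{j+1}|^2\le|P_{V_{j+1}}(X-m_j)|^2\le(\rho_j+Z_j)^2, \tag{12}$$

where $Z_j=|P_{V_j}(X-m_j)|+|\langle X-m_{j+1},e_j\rangle|$. By (11), $EZ_j^2\le A\sigma_j^2\bar\Delta$. By (10), $E(|X-m_i|/\sigma_i-\sqrt d)^2\le A\Delta$ for every $i$.

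So, except with probability $A\bar\Delta/(s^4d)$, we have $Z_j\le\sigma_js\sqrt d/4$ and

$$\big||X-m_i|/\sigma_i-\sqrt d\,\big|\le s^2\sqrt d/10\qquad\text{for }i=j,j+1.$$

The left side of (12) is then at least $0.6\,\sigma_j^2s^2d$. Hence the event $G_j=\{\rho_j\ge\sigma_js\sqrt d/2\}$, which is determined by $C_n$, satisfies

$$\Pr(G_j)\ge1-A\bar\Delta/(s^4d). \tag{13}$$

(b) *The last cluster is thin in these directions.* Let $V=V_n$, and let $\mathcal F$ be generated by $C_n$ and $P_{V^\perp}X$. Let $X'$ be a conditionally independent copy of $X$ given $\mathcal F$. Then $X'\in C_n$ and $X'-X\in V$. By (11), $E|X'-X|^2\le A\sigma_n^2\bar\Delta$.

Put $\Phi_j=|X'-m_j|^2-|X-m_j|^2$. Nesting gives $X'\in C_j$, so $|X'-Y_j|^2\le b^{2j}$. Expanding this inequality yields

$$2\Phi_j\le\big(b^{2j}-|X-Y_j|^2\big)+|X+Y_j-2m_j|^2+2|X'-X|^2.$$

Exchanging $X$ and $X'$ shows that $\Phi_j$ has a symmetric distribution. Thus (10) gives $E|\Phi_j|\le A\sigma_j^2\bar\Delta$. Since $\Phi_j-\Phi_{j+1}=2\langle X'-X,D_j\rangle$, we obtain

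$$E|\langle X'-X,D_j\rangle|\le A\sigma_j^2\bar\Delta. \tag{14}$$

(c) *Thinness costs volume.* Let $X_j=\langle X,e_j\rangle$. We define a predictor $\hat X_j$ and a scale $\lambda_j$ for each of these coordinates. On $G_j$, set

$$\hat X_j=\frac1{\rho_j}\Big(E[\langle X,D_j\rangle\mid\mathcal F]-\sum_{i<j}\langle D_j,e_i\rangle X_i\Big),\qquad\lambda_j=\frac{\sigma_j}\theta.$$

Outside $G_j$, set $\hat X_j=\langle m_n,e_j\rangle$ and $\lambda_j=\sigma_n\sqrt{\bar\Delta/n}$.

By (14) and Jensen's inequality, $E[\mathbf 1_{G_j}|X_j-\hat X_j|/\lambda_j]\le1$ when $A_0$ is large enough. By (11) and the Cauchy–Schwarz inequality, the corresponding terms outside the events $G_j$ sum to at most $An$. Thus

$$E\sum_{j<n}|X_j-\hat X_j|/\lambda_j\le An. \tag{15}$$

For each value of $C_n$, define a probability density on $\mathbb R^d$ as follows. The $V^\perp$ component is uniform on the projection of the closure of $C_n$. The coordinates along $e_0,\dots,e_{n-1}$ are then drawn in order, from Laplace distributions with centers $\hat X_j$ and scales $\lambda_j$. This is well defined because $\hat X_j$ depends only on $C_n$, the $V^\perp$ component and the earlier coordinates.

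The projection has diameter at most $2\sigma_n\sqrt d$. By (F2), its volume is at most $(2\pi\sigma_n^2)^{(d-n)/2}e^{d/2}$. Given $C_n$, the point $X$ is uniform on $C_n$, and entropy is at most cross-entropy. Hence

$$E\ln\mathrm{vol}(C_n)\le\frac{d-n}2\ln(2\pi\sigma_n^2)+\frac d2+E\sum_{j<n}\Big(\ln(2\lambda_j)+\frac{|X_j-\hat X_j|}{\lambda_j}\Big).$$

Comparing with (9) and using (15),

$$\Delta+An\ge E\sum_{j<n}\ln\frac{\sigma_n}{\lambda_j}\ge\sum_{j<n}\Pr(G_j)\ln(\theta b^{n-j})-\frac n2\ln\frac{\bar\Delta}n.$$

Each term $\ln(\theta b^{n-j})$ is nonnegative, so (13) gives (8). ∎

### C.3 Completion of the proof

Let $\Lambda=\ln\Gamma(d,b)$, and fix $n$. We first pass from finite item sets to the ball.

Take a dense sequence in $\mathbb B$. Every initial segment has a $b$-tree with $K_j\le e^\Lambda b^{-jd}$. Label each point by its clusters in layers $0,\dots,n$. There are finitely many labels, so a diagonal argument gives nested partitions of the whole sequence with the same bounds.

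The closures of the last-layer clusters cover $\mathbb B$. Assign each point to the first closure that contains it, and to the corresponding ancestors. Taking closures preserves diameters, so we obtain partitions as required in Lemma 4.

*Part (1).* We may assume $\Lambda\le\ln^2d/\beta$. Take

$$n=\Big\lfloor\frac{\frac12\ln d-3\ln\ln d}{\beta}\Big\rfloor.$$

Then $\bar\Delta=O_b(\ln^2d)$, and $\theta b^n\ge\ln d/A_b\ge1$ for large $d$. Therefore

$$\sum_{i=1}^n\ln(\theta b^i)\ge\frac{\beta n(n-1)}2=\frac{\ln^2d}{8\beta}-O_b(\ln d\ln\ln d).$$

The factor before this sum in (8) is $1-O_b(\ln^2d/d)$. The left side of (8) is $\Lambda+O_b(\ln d\ln\ln d)$. This proves part (1).

*Part (2).* Keeping only equally spaced layers, we may replace $b$ by a power of $b$ for which $d^{-1/3}\le\beta\le2d^{-1/3}$, with the same $\Lambda$. Then $s^2\ge d^{-1/3}$ for large $d$.

Let $\varepsilon>0$ be a small absolute constant, and take $n=\lfloor\varepsilon d^{1/3}\rfloor$. Suppose that $\Delta\le n$. Then

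$$\bar\Delta\le2n,\qquad\theta\ge\frac1{2A_0\varepsilon},\qquad b^n\ge\frac12,\qquad\frac{A_0\bar\Delta}{s^4d}\le2A_0\varepsilon\le\frac12.$$

Now (8) gives $(A_0+2)n\ge\frac n2\ln\frac1{4A_0\varepsilon}$, which is false for small enough $\varepsilon$. Hence $\Lambda>n-\ln d\ge d^{1/3}/A$ for large $d$. ∎

## Appendix D: Proof of Theorem 3

Since $b>1/2$, we can choose $j$ with $\tau=b^j\in(1/4,1/2]$. Put

$$w_1=\tfrac45\tau^2,\qquad w_2=\tfrac45\tau,\qquad m=\lceil\tau^{-d}\rceil,\qquad M=\lceil mw_2^{-d}\rceil,\qquad c_I=2Mw_2^d.$$

The items are the pairs $(i,k)\in\{1,\dots,m\}\times\{1,\dots,M\}$. The distance between $(i,k)$ and $(i',k')$ is $w_1\mathbf 1\{i\ne i'\}+w_2\mathbf 1\{k\ne k'\}$, so the diameter is below one.

Call a set with fixed $k$ a *short line* and a set with fixed $i$ a *long line*. Covering by points, short lines and long lines bounds $N(\rho)$ by $mM$ for $\rho<w_1$, by $M$ for $w_1\le\rho<w_2$, and by $m$ for $w_2\le\rho\le1$. In each range this is at most $c_I\rho^{-d}$.

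Consider any $b$-tree. Since $\tau^2<w_2$, every cluster at layer $2j$ lies in a short line. Since $\tau<w_1+w_2$, every cluster at layer $j$ lies in a line of one kind or the other. So if a cluster at layer $2j$ has at least two items, its ancestor at layer $j$ lies in the same short line and has at most $m$ items.

Counting the items gives $mM\le K_{2j}+mK_j$. Hence either $K_{2j}\ge mM/2\ge\frac14c_Iw_1^{-d}$ or $K_j\ge M/2=\frac14c_Iw_2^{-d}$. These are the claimed bound at layers $2j$ and $j$, respectively. ∎
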